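# On the Cost of Universal Simulators of Attention: Softmax Heads Can Be Neither Split nor Merged

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta, Chakrabarty, Ansari and Das construct a hard-attention transformer that receives the weights and the input of a softmax attention and reproduces its output. Its number of heads grows with the sequence length $n$, and they leave open whether it must. We settle this for a much stronger class of simulators. They may have any depth, softmax as well as hard heads, and arbitrary masks and positional encodings. Their feed-forward maps are arbitrary piecewise smooth functions and cost nothing.

We prove that a small exact simulator of a generic encoder must match almost every attention score of the target with a softmax score of its own, in a head of at least the same rank. A dichotomy follows. On $n$ tokens, a simulator with a fixed stock of softmax heads needs $O(1)$ hard heads if the stock dominates the target's heads rank by rank, and $\Theta(\sqrt n)$ otherwise. If softmax heads of lower rank may be added in any number, the size is still $\Omega(n^{1/5})$. In particular, no transformer of fixed size is an exact universal simulator of attention, even when padded to $o(n^{6/5})$ tokens.

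## 1 Introduction

Transformers are known to simulate automata, circuits and Turing machines. Dutta et al. (2025) asked whether they can simulate their own attention mechanism. Working in RASP (Weiss et al., 2021), they built a hard-attention network $\mathcal U$ with $\mathcal U(\langle T,X\rangle)=T(X)$. Its depth is constant, but it spends order $n^2$ heads on the score matrix. They therefore obtain a hierarchy of simulators, and they point out that a lower bound on the number of heads is missing. The question remains: *can one transformer of fixed size simulate every attention, and if not, which heads must a simulator have?*

The question is delicate once the simulator has softmax heads of its own. The weight $e^{x_i^\top Ax_j}$ of a rank-$r$ head is a product of $r$ rank-one weights. The weights of the head $2A$ are the squares of those of $A$. Counting independent exponentials therefore cannot rule out that a deep network assembles a large head from small ones, or extracts two heads from one. Counting gates does not help either, because RASP does not charge for elementwise operations.

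**Contributions.** The width and the number of heads of the target are fixed, and $n$ grows.

- A small simulator needs at least $1-o(1)$ times as many softmax scores of rank at least $r$ as a generic target has, for every $r$ (Theorem 7). This holds for deep targets, for a simulator tailored to one target, and on any open set of inputs.
- A universal simulator of size $h$ on $N$ tokens, with heads of bounded rank, has $Nh=\Omega(n^{6/5})$ (Corollary 7.1).
- For every fixed stock of softmax heads, we determine the optimal size of a simulator on $n$ tokens up to a constant factor (Theorem 9). In the model and encoding of Dutta et al., the optimal number of heads is $\Theta(\sqrt n)$ (Corollary 8.1).

## 2 Related Works

We first fix the meaning of *simulate*. Dutta et al. treat elementwise operations as exact and appeal to universal approximation to realize them. We also treat them as exact, and we require exact outputs over the reals. Some regularity of these operations is necessary: with arbitrary functions, tokens could interleave their digits, and one averaging head would deliver the whole input everywhere.

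**Simulation of transformers by transformers.** Liu et al. (2026) construct fixed universal transformers that read the target from the input embedding. Their lower bound assumes that the simulator reproduces the target's attention matrices. Likewise, the I/O lower bound of Saha and Ye (2024) assumes that the score matrix is computed. We derive a weak form of such matching from equality of outputs alone. Usami et al. (2026) show that fusing heads into one readout with fixed keys can require exponentially many keys.

**Lower bounds.** The closest work on rank is that of Amsel et al. (2024). They separate low-rank from full-rank attention in one layer, and conjecture that depth does not close the gap on long contexts. Their conjecture concerns approximation of the nearest-neighbor function. Corollary 7.1 is an analogue for exact simulation and does not settle it. Table 1 compares the settings.

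| Lower bound | Depth | Main restriction |
|---|---|---|
| Sanford et al. (2023) | one layer | bounded precision |
| Amsel et al. (2024) | one layer | linear sum of heads |
| Chen et al. (2024) | several layers | causal mask, bounded precision |
| Liu et al. (2026) | that of the target | attention matching |
| Saha et al. (2026) | any | counts arithmetic, exp and log gates |
| This paper | any | exact output, piecewise smooth maps |

*Table 1: Lower bounds for attention and the assumptions they need.*

**Techniques.** Transcendence degree is a classical measure in algebraic complexity (Bürgisser et al., 1997), and differentiating networks of arbitrary smooth processors goes back to Abelson (1980). We use backward sensitivities as do Baur and Strassen (1983), whose theorem Saha et al. (2026) apply to attention. Our valuations are those of tropical geometry (Bieri and Groves, 1984). Our upper bound is the tiling of Dao et al. (2022), written in RASP.

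## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $x_i\in\mathbb R^d$ for row $i$ of $X\in\mathbb R^{n\times d}$. Row-wise softmax is $\sigma$. Transcendence degrees are over $\mathbb R$ unless stated otherwise.

### 3.1 Transformer Encoder

The target $T$ has $H$ heads in total, with matrices $A_k,V_k\in\mathbb R^{d\times d}$, distributed over any number of layers. A layer maps
$$X\longmapsto X+\sum_{k\text{ in the layer}}\sigma(XA_kX^\top)XV_k .$$
Let $H_r$ be the number of heads with $\operatorname{rank}A_k\ge r$. We call $T$ *generic* if

- the $2H$ matrices $A_k,A_k^\top$ are pairwise distinct;
- every $V_k$ is nonzero;
- in every layer, $I+\sum_kV_k$ is invertible.

### 3.2 Simulators

A *program* on $N\ge n$ tokens builds a list of *channels*, each a vector in $\mathbb R^N$. It starts with input channels, which hold the input numbers at fixed places and constants elsewhere. The *state* of a token is the list of its entries in the channels built so far.

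A *local map* is a piecewise smooth function of the state of one token. It may depend arbitrarily on $n$ and on the position. *Piecewise smooth* means that the domain is a countable union of sets, on each of which the map agrees with a $C^\infty$ function defined on an open superset. This class is closed under composition. It contains arithmetic, comparisons, floor, exp, log, ReLU, GELU and layer normalization.

A *head* of *rank* $m$ and value dimension $w$ uses local maps to give each token $u$ a query $a_u\in\mathbb R^m$, a key $b_u\in\mathbb R^m$ and a value $v_u\in\mathbb R^w$. It also has selectors $\Sigma_u\subseteq[N]$, which may be arbitrary functions of the entire input. It appends the $w$ channels
$$z_u=\frac1{Z_u}\sum_{t\in\Sigma_u}e^{\langle a_u,b_t\rangle}v_t,\qquad Z_u=\sum_{t\in\Sigma_u}e^{\langle a_u,b_t\rangle},$$
with $z_u=0$ if $\Sigma_u$ is empty. A head of rank $0$ is *hard*. It amounts to $w$ `select`–`aggregate` pairs of RASP, and we count it as $w$ hard heads. The other heads are *softmax heads*.

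Each output of a program is a fixed linear combination of channel entries. In our constructions it is a single entry. We use three measures:

- The *size* $h$ is the number of channels plus the sum of the ranks.
- The *softmax size* $s\le h$ is the sum of $m+w$ over the softmax heads, or $1$ if there are none.
- An *edge* is a triple (softmax head, $u$, $t$) with $t\in\Sigma_u$. Let $P_r$ be the maximum, over inputs, of the number of edges in heads of rank at least $r$.

A standard transformer with $L$ layers of $H'$ heads of dimension $m$ is a program of size $2LH'm$, plus its input and output channels. Its embedding dimension and feed-forward width are not counted, since the residual stream is a local map.

### 3.3 Algebraic Tools

**Ax's theorem** (Ax, 1971). If $g_1,\dots,g_b$ are real formal power series in finitely many variables, have no constant term, and are linearly independent over $\mathbb Q$, then $\mathbb R(g_1,\dots,g_b,e^{g_1},\dots,e^{g_b})$ has transcendence degree at least $b$.

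We also use two standard facts about an extension $F/K$ of characteristic zero with transcendence basis $t_1,\dots,t_b$ (Lang, 2002, Chapters VIII and XII).

1. The derivations of $F$ that vanish on $K$ form an $F$-vector space of dimension $b$.
2. There is a valuation $\operatorname{val}:F^\times\to\mathbb R$ that vanishes on $K^\times$ and takes any prescribed real values on $t_1,\dots,t_b$. It is obtained by extending the lowest weighted degree on $K(t_1,\dots,t_b)$.

## 4 On the Cost of Simulating Attention

Throughout this section, a program $\mathcal U$ computes a generic encoder $T$ on a nonempty open subset of $\mathbb R^{n\times d}$. Implied constants depend only on $d$ and $H$. Put
$$\mu=N/n,\qquad \varepsilon=\left(\frac{\mu^5h^2s^3}{n}\right)^{1/4}.$$
Then $\varepsilon\ge n^{-1/4}$. Until Theorem 7 we assume $\varepsilon\le1$.

Lemma 4 turns equality of outputs into one identity among the scores of $T$ and $\mathcal U$. Lemma 5 shows that this identity forces scores to coincide modulo a small space of corrections. Lemma 6 shows that the corrections cannot make up for missing rank. We begin by making the computation algebraic.

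**Proposition 1.** *We may assume that $\mathcal U$ has constant selectors and smooth local maps. We may also assume that it computes $T$ near a point $X_0$ at which the map from $X$ to the input of each layer of $T$ has invertible Jacobian.*

*Proof.* Classify the inputs by their selectors and by the piece that each local map uses. There are countably many classes, so by Baire's theorem one class is dense in some ball. Freeze its selectors and its smooth functions. The frozen program is smooth on an open set containing the class. By continuity it computes $T$ on the intersection of that set with the ball. None of our measures has increased.

At $X=0$, a layer of $T$ vanishes and has linearization
$$X\longmapsto X+\tfrac1n\mathbf 1\mathbf 1^\top X\textstyle\sum_kV_k. \tag{1}$$
This is the identity on inputs whose rows sum to zero, and it acts by $I+\sum_kV_k$ on inputs with equal rows. The Jacobian determinants in question are therefore analytic and nonzero at $0$. Hence they are all nonzero on a dense open set. ∎

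We replace every smooth function by its Taylor series at $X_0$. This respects arithmetic, derivatives and exponentials, whether or not the series converges. All fields below lie in the fraction field of the ring of formal power series.

Regard $T$ as a program with its own input channels. Head $k$ has query $A_k^\top x_u$, key $x_u$ and value $V_k^\top x_u$, where $x_u$ is the current row. Run $T$ and $\mathcal U$ side by side. The *nodes* are all their channel entries and all coordinates of their queries, keys and values. Let $z$ be the column vector of nodes, in order of computation. A node is *soft* if it is a query, key, value or output coordinate of a softmax head. The two programs together have $O(Ns)$ soft nodes and $M=O(N^2s)$ edges.

The *score* $g_f$ of an edge $f$ is $\langle a_u,b_t\rangle$ minus its constant term. Let $\Gamma$ be the $\mathbb Q$-span of all scores.

**Proposition 2.** *There are a field $K_0\supseteq\mathbb R\cup\Gamma$ of transcendence degree $\tau=O(Nh^2)$ and a strictly lower triangular matrix $E=E_0+\sum_fE_f$ with the following properties.*

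1. *For a derivative $\partial$ in a fixed input direction, $\partial z=(I-E)^{-1}\psi$. Here $\psi$ is the real vector that equals $\partial z$ at input nodes and is zero elsewhere.*
2. *The entries of $E_0$ lie in $K_0$. Those of $E_f$ lie in $K_0e^{g_f}$ and vanish unless both the row and the column are soft.*

*Proof.* A coordinate of a query, key or value is a smooth function of $O(h)$ earlier nodes. Put its partial derivatives in $E_0$. For an output coordinate $z_u$ of a head, with corresponding value coordinate $v_t$, we have
$$dz_u=\langle\zeta_u,da_u\rangle+\sum_{t\in\Sigma_u}\frac{e^{\langle a_u,b_t\rangle}}{Z_u}\Big(dv_t+(v_t-z_u)\langle a_u,db_t\rangle\Big), \tag{2}$$
where $\zeta_u=\partial z_u/\partial a_u$. For a softmax head, put the coefficients of the $t$-th summand in $E_f$, where $f$ is the corresponding edge. Put all other coefficients in $E_0$. The chain rule gives $\partial z=E\,\partial z+\psi$.

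Let $K_0$ be generated over $\mathbb R$ by the nodes, the normalizers $Z_u$, the partial derivatives of the local maps, and the coordinates of the $\zeta_u$. Each of the $O(Nh)$ nodes contributes $O(h)$ generators. ∎

Let $F=K_0(e^g:g\in\Gamma)$. Ax's theorem gives
$$\operatorname{trdeg}F\ge\dim\Gamma. \tag{3}$$

Choose $c,c'\in\mathbb R^d$ with $c'^\top V_kc\ne0$ for all $k$. For $i<n$, let $\phi_i$ be the real row vector that forms the output combination
$$\phi_iz=\langle c,T(X)_i-T(X)_n\rangle-\langle c,\mathcal U(X)_i-\mathcal U(X)_n\rangle .$$
For $j<n$, let $\psi_j$ correspond to the direction that adds $c'$ to $x_j$ and subtracts it from $x_n$. Put $R=(I-E)^{-1}$. Since $\phi_iz=0$, we have
$$\phi_iR\psi_j=0\qquad(i,j<n). \tag{4}$$
Define $\gamma_f^{ij}=\phi_iRE_fR\psi_j$. An edge $(k,i,j)$ of $T$ is *main* if $i\ne j$ and $i,j<n$. All but $O(n)$ edges of $T$ are main.

**Lemma 3.**

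*(a) Let $W\subseteq\Gamma$ be a subspace. At most $2H\dim W$ main edges have their score in $W$. At most $4H\dim W$ main edges have a score congruent modulo $W$ to that of another main edge.*

*(b) For a main edge $f=(k,i',j')$, the series $\gamma_f^{ij}$ comes from a function analytic on all of $\mathbb R^{n\times d}$. Its value at $X=0$ is $c'^\top V_kc/n$ if $(i,j)=(i',j')$, and zero otherwise.*

*Proof.* (a) The scores of $T$ are analytic everywhere, so they are determined by their series at $X_0$. Take quadratic parts at $X=0$ and substitute $x_n=-\sum_{i<n}x_i$. By (1), this linear operation sends the score of the main edge $(k,i,j)$ to $x_i^\top A_kx_j$.

By genericity, these forms are nonzero and pairwise distinct. Forms that belong to different pairs $\{i,j\}$ have disjoint monomials, and each pair carries $2H$ main edges. This proves the first bound.

For the second, consider the differences of scores of distinct main edges that lie in $W$. They are spanned by at most $\dim W$ of them. Their images therefore involve at most $2\dim W$ pairs in total. The image of each difference involves the pair of each of its two edges, and the bound follows.

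(b) The matrix $R$ is a polynomial in $E$ and has one diagonal block for each program. So $\gamma_f^{ij}$ involves only the block of $T$, which is analytic everywhere. At $X=0$ all nodes of $T$ vanish, and (2) becomes $dz_u=\frac1n\sum_tdv_t$.

The rows of the perturbation $\psi_j$ sum to zero, so by (1) it reaches every layer unchanged. The matrix $E_f$ then adds $V_k^\top c'/n$ to row $i'$ if $j=j'$, and adds nothing otherwise. Finally, $\phi_iR$ measures the resulting change in $\langle c,T(X)_i-T(X)_n\rangle$. By (1), later layers add the same vector to all rows and do not affect this difference. ∎

The next identity lives in a tensor product over $\mathbb Q$, in the manner of a Dehn invariant. Its coefficients lie in a small field even though the local maps are arbitrary.

**Lemma 4.** *There are a field $K$ with $K_0\subseteq K\subseteq F$, of transcendence degree $\theta=O(\mu^2nh^2s/\varepsilon)$, and elements $\gamma_f\in Ke^{g_f}$ such that*
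$$\sum_f\gamma_f\otimes g_f=0\quad\text{in }F\otimes_{\mathbb Q}\Gamma. \tag{5}$$
*Moreover, $\gamma_f\neq0$ for all but $O(\varepsilon n^2)$ main edges.*

*Proof.* A derivation $D$ of $F$ over $K_0$ defines a $\mathbb Q$-linear map $\lambda_D(g)=De^g/e^g$ on $\Gamma$, and hence an $F$-linear functional on $F\otimes\Gamma$. The map $D\mapsto\lambda_D$ is $F$-linear and injective. By (3), its image has dimension at least $\dim\Gamma-\tau$.

We have $DR=R(DE)R$ and $DE=\sum_f\lambda_D(g_f)E_f$. Applying $D$ to (4) shows that every $\lambda_D$ annihilates
$$\delta_{ij}=\sum_f\gamma_f^{ij}\otimes g_f .$$
So the $(n-1)^2$ tensors $\delta_{ij}$ span at most $\tau$ dimensions over $F$.

We now look for a linear relation among them whose coefficient matrix has low rank. Let $p=\lceil\mu h^2/\varepsilon\rceil$. For $Y\in F^{(n-1)\times p}$, put
$$C_{ij}(Y)=\sum_{l=1}^{p}Y_{il}\,j^{\,l-1},\qquad \gamma_f(Y)=\sum_{i,j<n}C_{ij}(Y)\,\gamma_f^{ij}.$$
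The solutions of $\sum C_{ij}(Y)\delta_{ij}=0$ form a subspace $\mathcal Y$ of codimension at most $\tau$. Every solution satisfies (5).

Call a main edge $f$ *lost* if the linear form $\gamma_f(\cdot)$ vanishes on $\mathcal Y$. Fix $k$ and a set $J\subseteq[n-1]$ with $|J|\le p$, and consider the forms of the main edges $(k,i,j)$ with $j\in J$. By Lemma 3(b), their coefficients are analytic, and at $X=0$ the forms are nonzero multiples of the $C_{ij}$. These $C_{ij}$ are linearly independent by polynomial interpolation. Some maximal minor is therefore a nonzero analytic function, so the forms are linearly independent over $F$. At most $\tau$ of them vanish on $\mathcal Y$.

Covering $[n-1]$ by such sets $J$, we find at most
$$H\tau\lceil n/p\rceil=O(\varepsilon n^2+\mu nh^2)=O(\varepsilon n^2)$$
lost edges. Since $F$ is infinite, some $Y\in\mathcal Y$ makes $\gamma_f:=\gamma_f(Y)$ nonzero for all the other main edges.

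Finally,
$$\gamma_f=\sum_{l=1}^p\Phi_lE_f\Psi_l,\qquad\text{where }\ \Phi_l=\sum_iY_{il}\,\phi_iR,\quad\Psi_l=\sum_jj^{\,l-1}R\psi_j .$$
Obtain $K$ from $K_0$ by adjoining the $O(pNs)$ soft coordinates of the $\Phi_l$ and $\Psi_l$. Then $\gamma_f\in Ke^{g_f}$ and $\theta\le\tau+O(pNs)$. ∎

For a subspace $S\subseteq\Gamma$ and a coset $\xi\in\Gamma/S$, put $\gamma_\xi=\sum_{f:\,g_f\in\xi}\gamma_f$. Call $\xi$ *live* if $\gamma_\xi\ne0$.

**Lemma 5.** *For every $\rho>0$ there is a subspace $S\subseteq\Gamma$ with $\dim S\le\theta M/\rho$ whose live cosets span at most $\rho$ dimensions of $\Gamma/S$.*

*Proof.* Start with $S=0$. Suppose the live cosets span more than $\rho$ dimensions. We enlarge $S$ by at most $\theta$ dimensions so that the number of cosets containing a score drops by more than $\rho$. This can happen at most $M/\rho$ times, which proves the lemma.

Let $K_S=K(e^g:g\in S)$. Its transcendence degree is at most $\theta+\dim S$. By (3), $F$ has a transcendence basis over $K_S$ consisting of at least $\dim\Gamma-\dim S-\theta$ exponentials $e^g$ with $g\in\Gamma$. Choose a valuation that vanishes on $K_S^\times$ and takes $\mathbb Q$-linearly independent values on this basis. The map $\ell(g)=\operatorname{val}(e^g)$ is $\mathbb Q$-linear. Its kernel $S^+$ contains $S$, and $\dim S^+\le\dim S+\theta$.

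If $g\in\xi$, then $\gamma_\xi\in K_Se^g$. So $\operatorname{val}(\gamma_\xi)=\ell(\xi)$ for every live coset $\xi$. List the live cosets as $\xi_1,\dots,\xi_q$ in nondecreasing order of $\ell$. More than $\rho$ indices $a$ satisfy $\xi_a\notin\operatorname{span}(\xi_1,\dots,\xi_{a-1})$.

For such an $a$, choose a linear map $\lambda:\Gamma/S\to\mathbb Q$ that equals $1$ on $\xi_a$ and $0$ on the earlier cosets. Applying it to the second factor of (5) gives
$$\gamma_{\xi_a}=-\sum_{b>a}\lambda(\xi_b)\gamma_{\xi_b}.$$
Hence $a<q$, and taking valuations gives $\ell(\xi_a)\ge\ell(\xi_{a+1})$. By the ordering, equality holds. So more than $\rho$ consecutive pairs in the list merge modulo $S^+$. Replace $S$ by $S^+$. ∎

The last lemma concerns only real quadratic forms in $x_1,\dots,x_n\in\mathbb R^d$. For a space $\mathcal L$ of linear forms, let $(\mathcal L)$ be the span of the products of an element of $\mathcal L$ with an arbitrary linear form.

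**Lemma 6.** *Let $A\in\mathbb R^{d\times d}$ have rank $r\ge1$. Let $\mathcal L_1,\dots,\mathcal L_Q$ be spaces of linear forms, each of dimension less than $r$, and let $\mathcal S$ be a space of quadratic forms. Let $\Pi$ be the set of pairs $(i,j)$, $i\ne j$, such that $x_i^\top Ax_j\in(\mathcal L_u)+\mathcal S$ for some $u$. Then for every $\nu>0$,*
$$|\Pi|\le4(1+Q/\nu)\dim\mathcal S+8d^2\nu n .$$

*Proof.* By averaging, there is a partition $[n]=I\sqcup J$ with at least $|\Pi|/4$ pairs of $\Pi$ in $I\times J$. Let $\Lambda$ be the space of forms $\sum B_{ij}\,x_i^\top Ax_j$ with $B\in\mathbb R^{I\times J}$.

Given subspaces $U\subseteq\mathbb R^I$ and $U'\subseteq\mathbb R^J$, the inputs whose columns all lie in $U\oplus U'$ form a *box*. Its *cost* is $\operatorname{codim}U+\operatorname{codim}U'$. Boxes have two properties.

(i) *On a box $W$, we have $\Lambda|_W\cap(\mathcal L_u)|_W=0$.* The form with matrix $B$ restricts to a quadratic form of rank $2r\cdot\operatorname{rank}(B|_{U\times U'})$. This is zero or at least $2r$, whereas elements of $(\mathcal L_u)$ have rank at most $2r-2$.

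(ii) *Every box contains a box on which $\mathcal L_u$ vanishes, at an extra cost of at most $2d^2$.* A linear form has one coefficient vector for each of the $d$ columns. It vanishes once $U$ and $U'$ are orthogonal to the corresponding parts of these vectors.

Put $\mathcal R_u=(\mathcal L_u)\cap(\Lambda+\mathcal S)$ and
$$\pi(W)=\dim\big((\Lambda+\mathcal S)|_W\big/\Lambda|_W\big)\le\dim\mathcal S .$$
By (i), $\mathcal R_u|_W$ embeds in this quotient. Restriction to the smaller box of (ii) maps the quotient onto the new quotient and kills $\mathcal R_u|_W$. So it lowers $\pi$ by at least $\dim\mathcal R_u|_W$.

Start from the whole space, and restrict whenever some $u$ has $\dim\mathcal R_u|_W>\dim\mathcal S/\nu$. This stops after at most $\nu$ steps, at a box $W$ of cost at most $2d^2\nu$.

The forms of the pairs in $\Pi\cap(I\times J)$ are linearly independent. Their restrictions to $W$ lie in $\mathcal S|_W+\sum_u\mathcal R_u|_W$, which has dimension at most $(1+Q/\nu)\dim\mathcal S$. The kernel of restriction on $\Lambda$ has dimension $|I||J|-\dim U\dim U'\le2d^2\nu n$. The sum of these two bounds is therefore at least $|\Pi|/4$. ∎

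**Theorem 7.** *Let a program on $N\ge n$ tokens, of size $h$ and softmax size $s$, compute a generic encoder on a nonempty open set. Then for every $r\ge1$,*
$$P_r\ \ge\ n^2\left(H_r-C\Big(\frac{N^5h^2s^3}{n^6}\Big)^{1/4}\right),$$
*where $C$ depends only on $d$ and $H$.*

*Proof.* The claim is $P_r\ge(H_r-C\varepsilon)n^2$. It is trivial for $\varepsilon>1$ if $C\ge H$, so let $\varepsilon\le1$. Lemmas 4 and 5 with $\rho=\varepsilon n^2$ give a space $S$ with
$$\dim S=O\Big(\frac{\mu^4nh^2s^2}{\varepsilon^2}\Big)=O\Big(\frac{\varepsilon^2n^2}{\mu s}\Big).$$

*Matching the scores.* Discard a main edge $f$ if $\gamma_f=0$, if its coset is live, or if its coset contains the score of another main edge. The live cosets lie in a subspace of $\Gamma$ of dimension at most $\rho+\dim S$. So by Lemmas 3(a) and 4, we discard $O(\varepsilon n^2)$ edges.

The remaining main edges lie in distinct cosets. Hence only $O(n)$ of them share a coset with an edge of $T$ that is not main. Discard these too.

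For each surviving edge $f$, the sum over its coset is zero while $\gamma_f\ne0$. The coset must therefore contain the score of another edge $f'$, and this edge belongs to $\mathcal U$. The map $f\mapsto f'$ is injective, and $g_f-g_{f'}\in S$.

*Comparing the ranks.* Let $\mathcal S$ be the real span of the quadratic parts, at $X_0$, of the elements of $S$ and of all soft nodes. Then
$$\dim\mathcal S\le\dim S+O(Ns)=O\big(\varepsilon^2n^2/(\mu s)\big).$$
Write a dot for the linear part of a series. Modulo $\mathcal S$, the quadratic part of any score is $\langle\dot a_u,\dot b_t\rangle$.

Fix a head $k$ of $T$, and let $y_1,\dots,y_n$ be the linear parts of the rows entering its layer. By Proposition 1, they form a coordinate system. Suppose $f=(k,i,j)$ is matched with an edge $f'$ whose head has rank less than $\operatorname{rank}A_k$. Then
$$y_i^\top A_ky_j\in(\mathcal L)+\mathcal S,$$
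where $\mathcal L$ is spanned by the linear parts of the coordinates of the query of $f'$. So $\dim\mathcal L<\operatorname{rank}A_k$.

The program $\mathcal U$ has $Q\le Ns$ queries. Lemma 6 with $\nu=\varepsilon n$ bounds the number of such edges $f$ by
$$O\big((1+\mu s/\varepsilon)\dim\mathcal S+\varepsilon n^2\big)=O(\varepsilon n^2).$$
Thus all but $O(\varepsilon n^2)$ edges of $T$ map injectively to edges of $\mathcal U$ whose heads have at least the rank of the corresponding $A_k$. The theorem follows. ∎

**Corollary 7.1.** *Fix $m\ge0$ and $d=\max(2,m+1)$. Suppose a program with heads of rank at most $m$ computes $(A,V,X)\mapsto\sigma(XAX^\top)XV$ for $A,V\in\mathbb R^{d\times d}$. Then*
$$N^5h^2s^3=\Omega(n^6),\qquad\text{and hence}\qquad Nh=\Omega(n^{6/5}).$$
*In particular, no family of programs of bounded size simulates attention of all orders while using $o(n^{6/5})$ tokens for each fixed $d$.*

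*Proof.* Fix $V=I$ and a nonsymmetric invertible $A$. Adding $X$ to the output costs nothing and gives a generic encoder with $H_d=1$. Since $P_d=0$, Theorem 7 gives the first bound, and $s\le h$ gives the second. A bound on the size is also a bound on the ranks. ∎

**Remark 7.1 (Shared queries).** The dependence on $Q$ in Lemma 6 is necessary. Winograd's identity (1968) reads
$$x_{i1}x_{j1}+x_{i2}x_{j2}=(x_{i1}+x_{j2})(x_{i2}+x_{j1})-x_{i1}x_{i2}-x_{j1}x_{j2}.$$
It lowers the rank of all these scores with only $n$ corrections, but it uses a new linear form for every pair. A small transformer must reuse each query for many pairs.

## 5 Discussion on Generalization

We now show that Theorem 7 has the right dependence on $h$, and we determine which stocks of heads simulate which encoders.

**Proposition 8.** *Fix an encoder architecture, and any placement of its weights, inputs and outputs in $O(1)$ channels on $N\ge n$ tokens. A program with only hard heads, of size $O(1+n/\sqrt N)$, computes $\langle T,X\rangle\mapsto T(X)$.*

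*Proof.* It suffices to treat one layer. Let $p=\min(n,\lfloor\sqrt N\rfloor)$, and split $[n]$ into $p$ nonempty blocks of at most $b=\lceil n/p\rceil$ rows. Assign a token to each ordered pair $(I,J)$ of blocks.

Using $O(b)$ heads with singleton selectors, that token fetches the weights and the rows in $I\cup J$. For each $i\in I$ and each head $k$, it computes locally
$$\sum_{j\in J}e^{x_i^\top A_kx_j}\qquad\text{and}\qquad\sum_{j\in J}e^{x_i^\top A_kx_j}V_k^\top x_j .$$

A token responsible for an output in row $i\in I$ averages these $O(b)$ numbers over the $p$ tokens $(I,\cdot)$. This takes $O(b)$ heads. The ratios of the averages are the attention outputs. With $O(1)$ further heads, the token fetches the residual and writes the result. ∎

**Corollary 8.1.** *Fix $d\ge2$, and encode $A,V\in\mathbb R^{d\times d}$ and $X$ with one number per token, as Dutta et al. do. The least total number of heads in a RASP program with piecewise smooth operations that computes $\sigma(XAX^\top)XV$ is $\Theta(\sqrt n)$.*

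*Proof.* Here $N=\Theta(n)$, $s=1$ and $P_1=0$. Fix the weights as in Corollary 7.1 and apply Theorem 7. Proposition 8, with the residual omitted, gives the upper bound. ∎

For the classification, fix an encoder architecture of width $d\ge2$ in which head $k$ has rank at most $r_k$, where $d\ge r_1\ge\dots\ge r_H\ge1$. A *stock* is a fixed finite list of softmax heads, with ranks $m_1\ge m_2\ge\cdots$ and fixed value dimensions at least $d$. Put $m_k=0$ beyond the end of the list.

The simulator runs on $n$ tokens. Token $i$ holds $x_i$, and the weights occupy $O(1)$ further input channels. It may use each head of the stock at most once, in any order and with any local maps, together with any number of hard heads.

**Theorem 9.** *The least size of such a simulator that computes $\langle T,X\rangle\mapsto T(X)$ for all encoders of the architecture is*
$$\begin{cases}O(1)&\text{if }m_k\ge r_k\text{ for every }k\le H,\\[2pt] \Theta(\sqrt n)&\text{otherwise.}\end{cases}$$
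*If $m_k<r_k$, the size remains $\Omega(n^{1/5})$ even when any number of further softmax heads of rank less than $r_k$ is allowed. Both lower bounds hold for each single generic encoder with ranks $r_1,\dots,r_H$, on any nonempty open set.*

*Proof.* Suppose $m_k\ge r_k$ for all $k$. Broadcast the weights with $O(1)$ hard heads. Each token factors $A_k=B_kB_k'^\top$ with $B_k,B_k'\in\mathbb R^{d\times m_k}$ by Gaussian elimination, which is piecewise rational. Head $k$ of the stock then performs head $k$ of the target.

Suppose instead that $m_k<r_k$ for some $k$. Proposition 8 gives size $O(\sqrt n)$. For the lower bound, fix a generic encoder with ranks $r_1,\dots,r_H$. One exists: take nonsymmetric matrices of these ranks with distinct norms, and take every value matrix to be $I$.

Let $r=r_k$. The target has $H_r\ge k$. The simulator has at most $k-1$ heads of rank at least $r$, so $P_r\le(k-1)n^2$. Theorem 7 with $N=n$ gives
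$$h^2s^3=\Omega(n).$$
For a fixed stock, $s=O(1)$, so $h=\Omega(\sqrt n)$. Further heads of rank less than $r$ leave the bound on $P_r$ unchanged, and then $s\le h$ gives $h=\Omega(n^{1/5})$. ∎

**Remark 9.1 (Splitting and merging).** At size $o(n^{1/5})$ on $n$ tokens, no collection of heads of rank $r-1$ replaces one generic head of rank $r$. Nor does one softmax head replace two generic heads of rank one. The latter holds even for the matrices $A$ and $2A$, although the exponentials of the second head are the squares of those of the first.

## 6 Conclusion

The growth in the simulators of Dutta et al. is unavoidable. Depth, unrestricted feed-forward maps and softmax heads of lower rank do not remove it. On $n$ tokens, a simulator of bounded size needs a separate softmax head of sufficient rank for every head of a generic target. If a fixed stock falls short by even one head, making up for it takes $\Theta(\sqrt n)$ hard heads.

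Three questions remain open. When the number of lower-rank softmax heads grows with $n$, the optimal size lies between $n^{1/5}$ and $n^{1/2}$. Theorem 7 says nothing once the padding exceeds order $n^{6/5}$, so it does not cover the regime $n\le d$, where the encoded weights already supply $n^2$ tokens. Finally, our proof uses exact equality and gives no bound for approximation to a fixed error.
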